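# Tight Bounds for Rarely Refreshed Index Policies in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The UCB(δ) algorithm of Abbasi-Yadkori, Pál and Szepesvári (2011) updates only the index of the arm it has just played. Its regret is constant with high probability, but linear in expectation. We determine how often such a policy must be *refreshed*, that is, allowed to redefine its indices from all the data, to have small worst-case expected regret at all times. The setting is the $d$-armed Gaussian bandit with means in $[0,1]$.

For every fixed schedule of refreshes and every $\alpha<1$, we characterize the achievable regret bounds $f$ with $f(n)/n^\alpha$ nonincreasing, up to a factor depending only on $\alpha$. For fixed $d$, regret $O(\sqrt n)$ takes $\Theta(\log n)$ scheduled refreshes, and regret $O(n^\alpha)$ with $1/2<\alpha<1$ takes $\log^*n+O(1)$. If refresh times may depend on the data, then for fixed $d$ the optimal regret with a bounded expected number of refreshes is of order $\sqrt n\,(\log\log n)^{1/6}$. Any smaller order takes $(\log n)^{1-o(1)}$ refreshes in expectation.

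## 1 Introduction

In the stochastic multi-armed bandit problem, a learner repeatedly plays one of $d$ arms and observes a noisy reward. It tries to earn nearly as much as the best arm would. Section 1.2 gives the formal model.

Most algorithms give each arm an index and play the arm whose index is largest. In UCB (Auer et al., 2002) and anytime MOSS (Degenne and Perchet, 2016) the indices depend on the current time. In MOSS (Audibert and Bubeck, 2009) they depend on the horizon. Abbasi-Yadkori et al. (2011) removed both dependencies. In their UCB(δ) algorithm, the index of an arm is a function of its own rewards and need not be recomputed while the arm waits. They also showed, for linear bandits, that the optimistic estimate needs to be recomputed only $O(\log n)$ times in $n$ rounds. We ask how far these two savings can be pushed when they are combined.

The first saving has a price. Under Gaussian noise, UCB(δ) abandons the best arm after one very low reward with positive probability, so its expected regret is linear. Such incomplete learning is classical for the Gittins index (Rothschild, 1974; Brezzi and Lai, 2000). The work closest to ours is that of Gore and Kalyanakrishnan (2026). They show that indices which use only an arm's own history, and change only when it is played, cannot give polylogarithmic regret on all instances. They conclude that optimal index policies need global information. We determine how often that information is needed when the criterion is worst-case regret.

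A related literature limits the number of batches (Perchet et al., 2016; Gao et al., 2019) or studies restarts (Besson and Kaufmann, 2018). Its lower bounds do not cover our policies, which keep their data and continue to learn between refreshes. For example, with a known horizon, regret $O(\sqrt n)$ takes order $\log\log n$ batches, while MOSS attains it with no refresh.

We first consider refresh times fixed in advance. Let $n^-<n\le n^+$ be the consecutive refresh times around $n$. We show that the regret is governed by

$$B(n)=\min\left\{n,\ \ n\sqrt{\frac d{n^-}},\ \ \sqrt{dn\log\frac{e\,n^+}{n}}\right\}.\tag{1}$$

One policy has regret $O(B(n))$ for all $n$. Conversely, if $f$ bounds the regret of any policy and $f(n)/n^\alpha$ is nonincreasing for some $\alpha<1$, then $f(n)=\Omega(B(n))$ for $n\ge d$.

The upper bound improves on the obvious remedy of resetting $\delta$ to $1/n^+$ at each refresh. Suppose the refresh times satisfy $\log t_{k+1}=\Theta(t_k^\gamma)$. The usual guarantee $\sqrt{dn\log n^+}$ then has exponent $(1+\gamma)/2$, which is vacuous for $\gamma\ge1$. The optimal exponent is $1-1/(2+2\gamma)$.

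We then let refresh times depend on the data, as they do in the determinant rule of Abbasi-Yadkori et al. (2011). For fixed $d$, regret $O(\sqrt n)$ still takes order $\log n$ refreshes in expectation. However, regret $O(\sqrt n(\log\log n)^{1/6})$ is possible with a bounded expected number of refreshes over the whole infinite run, and this rate cannot be improved.

### 1.1 Notation

Logarithms are natural, and $\log_+x=\max\{0,\log x\}$. We write $\log^*n$ for the number of logarithms needed to bring $n$ to at most $1$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. The symbol $C$ denotes an absolute constant that may change from line to line. The positive constants $C_d$ and $c_\alpha$ depend only on their subscripts.

### 1.2 The Learning Model

An instance is a vector $\mu\in[0,1]^d$, where $d\ge2$. In round $t$ the learner plays an arm $I_t$ and observes $\mu_{I_t}$ plus independent standard Gaussian noise. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. The regret is $R_n=\sum_{t\le n}\Delta_{I_t}$. The *history* at time $t$ consists of the plays and rewards of the first $t$ rounds, together with a random seed drawn at the start.

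A *refresh* at time $t$ takes place after round $t$. It chooses, as a measurable function of the history, an index function for each arm. This function maps finite sequences of reals to $[-\infty,\infty]$. Until the next refresh, the index of an arm is its function applied to the rewards that this arm has produced since the refresh.

The learner always plays the arm with the largest index. Ties go to the arm with the smallest number, since an unrestricted tie-breaking rule could simulate any policy. The initial choice of functions at time $0$ is free. The decision to refresh at time $t$ may depend on the whole history at that time.

Let $Q_n$ be the number of refreshes at times $1,\dots,n$. We study the trade-off between

$$\mathcal R_n=\sup_\mu \mathbf E_\mu R_n\qquad\text{and}\qquad\mathcal Q_n=\sup_\mu\mathbf E_\mu Q_n .$$

Every policy fits this model if it refreshes in each round. UCB(δ) never refreshes. A batched policy needs at most one refresh per batch, because an arm can use as its index minus the time of its next planned play.

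## 2 Index Policies Between Refreshes

The policy *frozen at time $t$* follows a given policy up to time $t$, including any refresh at that time, and never refreshes again. Let $G_i(s)$ be the index of arm $i$ under the frozen policy after $s$ further plays of that arm. Define the *key*

$$\kappa_i(m)=\Big(\min_{0\le s<m}G_i(s),\ -i\Big).$$

Keys are ordered lexicographically, so keys of different arms are never equal. Given the history at time $t$, the key $\kappa_i(m)$ depends only on the next $m-1$ rewards of arm $i$.

Keys determine the order of play. This use of the running minimum is familiar from the theory of the Gittins index (Mandelbaum, 1986; Weber, 1992).

**Lemma 1** (Order of Play)**.** *Count the plays of the frozen policy from time $t$. If $i\ne j$ and $\kappa_i(m)>\kappa_j(m')$, then arm $j$ cannot receive its $m'$-th play before arm $i$ has received its $m$-th.*

*Proof.* Let $s<m'$ attain the minimum in $\kappa_j(m')$. While arm $i$ has fewer than $m$ plays, its pair $(G_i,-i)$ is at least $\kappa_i(m)$, which exceeds $(G_j(s),-j)$. So arm $j$ cannot receive play number $s+1$ during this period. ∎

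## 3 A Dichotomy for Frozen Indices

Both of our lower bounds rest on one observation. Suppose that a frozen policy favors the better of two nearly equal arms. Then an arm with a slightly larger mean keeps a higher key even after twice as many plays. We can repeat this comparison, each time doubling the number of plays and raising the mean a little. If the increments have a small sum, an arm with a slightly raised mean keeps a high key for a very long time. It then starves any better arm that starts unluckily.

The next theorem makes this precise. Appendix A contains the proof.

**Theorem 2** (Dichotomy)**.** *Fix a policy, a time $t\ge1$ and a set $A$ of $d'\ge2$ arms. Let $D=\sqrt{d'/(32t)}$, let $0\le x\le1-D$, and put $\mu^x=x\sum_{i\in A}e_i$. Let $n\ge\max\{t,d'\}$ be an integer, let $K\ge3$ be odd, and put $n_k=2^{k-1}n$. Take positive numbers $\varepsilon_k,p_k$ with*

$$\sum_{k=1}^K\varepsilon_k\le\frac D2,\qquad\sum_{k=1}^Kp_k\le\frac1{64},$$

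*and put $y_0=0$ and $y_k=\varepsilon_1+\dots+\varepsilon_k$. Then there are distinct $a,b\in A$ such that the policy frozen at time $t$ satisfies one of the following.*

*(a) For some $k\le K$, on the instance $\mu^x+y_ke_a+y_{k-1}e_b$, we have $R_{3n_k}\ge\varepsilon_kn_k/2$ with probability at least $p_k$.*

*(b) On the instance $\mu^x+De_a+y_Ke_b$, with probability at least $e^{-n/t}/128$, arm $a$ is played at most $2n$ times in rounds $t+1,\dots,t+n_K$. On this event, $R_{t+n_K}\ge Dn_K/4$.*

## 4 Scheduled Refreshes

A *schedule* is an infinite sequence of integers $0=t_0<t_1<t_2<\cdots$. A policy *follows* the schedule if it refreshes only at these times. For $t_k<n\le t_{k+1}$, put $n^-=t_k$ and $n^+=t_{k+1}$, and define $B(n)$ by (1), with $d/0=\infty$. The following lower bound is proved in Appendix B.

**Theorem 3** (Lower Bound for Every Schedule)**.** *Let $0<\alpha<1$. For every schedule, every policy that follows it and every $n\ge d$,*

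$$\max_{n\le m\le n^+}\Big(\frac nm\Big)^{\alpha}\mathcal R_m\ \ge\ c_\alpha B(n).$$

*In particular, if $\mathcal R_m\le f(m)$ for all $m$ and $f(m)/m^\alpha$ is nonincreasing, then $f(n)\ge c_\alpha B(n)$ for all $n\ge d$.*

The bound has to involve more than one horizon, because MOSS attains regret $O(\sqrt{dn})$ at any single horizon $n$ without refreshing.

The matching algorithm uses MOSS as a subroutine. In MOSS($H$), an unplayed arm has index $+\infty$, and an arm with $s\ge1$ rewards of average $\hat\mu_{i,s}$ has index

$$\hat\mu_{i,s}+2\sqrt{\frac1s\log_+\frac H{ds}}\,.$$

When the next refresh is far away, $H$ is large and MOSS explores heavily at first. We postpone this exploration by first playing an arm recommended by the previous epoch. As in Bubeck et al. (2009), the recommendation is drawn from the empirical distribution of plays.

> Put $T_0=0$ and $T_1=t_1$. For $k\ge1$, let $T_{k+1}$ be the first scheduled time that is at least $4T_k$.
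>
> Run MOSS($T_1$) for $T_1$ rounds.
>
> **For** $k=1,2,\dots$
> 1. Let $J_k$ be the arm played in a uniformly random round of the last MOSS run.
> 2. Play $J_k$ for $M_k=\lfloor T_k\log(T_{k+1}/T_k)\rfloor$ rounds.
> 3. Run MOSS($H_k$) from scratch for $H_k=T_{k+1}-T_k-M_k$ rounds.

Figure 1: The DELAYED MOSS algorithm

The algorithm refreshes only at the times $T_k$. To implement steps 2 and 3, apply $\arctan$ to all MOSS indices. Give $J_k$ the index $+\infty$ for its first $M_k$ plays, and let its MOSS index ignore those rewards. Appendix C proves the following bound.

**Theorem 4** (Regret of DELAYED MOSS)**.** *For every schedule and every $n\ge1$, DELAYED MOSS satisfies $\mathcal R_n\le C\,B(n)$.*

### 4.1 Counting Refreshes

The two theorems identify the schedules that permit a given regret rate. The calculation is in Appendix D.

**Corollary 5** (Admissible Schedules)**.** *Fix $d$. Let $h:[1,\infty)\to[1,\infty)$ be nondecreasing, with $h(x)/x^\beta$ eventually nonincreasing for some $\beta\in(0,1)$. Put $L_k=\log(e\,t_{k+1}/t_k)$ for $k\ge1$. Some policy following the schedule has $\mathcal R_n=O(\sqrt{nh(n)})$ if and only if*

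$$L_k=O\big(h(t_kL_k)\big).$$

*This gives the following cases.*

| Regret | Necessary and sufficient condition | Fewest scheduled refreshes by time $n$ |
|---|---|---|
| $O(\sqrt n)$ | $t_{k+1}=O(t_k)$ | $\Theta(\log n)$ |
| $O(\sqrt{n\log n})$ | $\log t_{k+1}=O(\log t_k)$ | $\Theta(\log\log n)$ |
| $O(\sqrt n\log n)$ | $\log t_{k+1}=O(\log^2t_k)$ | $\Theta(\log\log\log n)$ |
| $O(n^\alpha)$, $\frac12<\alpha<1$ | $\log t_{k+1}=O\big(t_k^{(2\alpha-1)/(2-2\alpha)}\big)$ | $\log^*n+O(1)$ |

## 5 Data-Dependent Refreshes

A policy that chooses its refresh times can wait until something appears to have gone wrong. The next theorem, proved in Appendix E, limits what it can gain.

**Theorem 6** (Lower Bound for Data-Dependent Refreshes)**.** *Let $h\ge1$. If a policy satisfies $\mathcal R_m\le\sqrt{hm}$ for all $m\le N$, then*

$$\mathcal Q_N\ge e^{-Ch^3}\log N-1 .$$

Take $h=\max\{1,\max_{m\le N}\mathcal R_m^2/m\}$. We see that $\mathcal R_n=O(\sqrt n)$ forces $\mathcal Q_n=\Omega(\log n)$, which matches the first row of the table. We also see that

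$$\mathcal R_n=o\big(\sqrt n(\log\log n)^{1/6}\big)\quad\text{forces}\quad\mathcal Q_n\ge(\log n)^{1-o(1)}.$$

### 5.1 A Bounded Expected Number of Refreshes

We now show that the exponent $1/6$ is correct. The algorithm works in stages. In stage $j$, the arms race under MOSS until one of them reaches a quota of $m_j$ plays. The others then catch up, so that all arms enter the next stage together without a refresh.

Catching up is expensive for a clearly inferior arm. A test of iterated-logarithm type (Darling and Robbins, 1967) detects such an arm and triggers a refresh. The arm receives a cutoff, which lets it leave later stages early on its own. The quotas have a random offset, a device from randomized online search (Kao et al., 1996).

Draw $U$ uniformly from $[0,1]$. For $j\ge1$ and $1\le s\le m_j$, define

$$g_j=2\log(j+1),\qquad \ell_j=g_j^{1/3},\qquad a_1=1,\qquad a_{j+1}=a_j+2\ell_j,$$

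$$m_j=\big\lceil e^{a_j+U\ell_j}\big\rceil,\qquad c_j(s)=3\sqrt{\frac{g_j+\log(m_j/s)}s}\,.$$

> Each arm $i$ starts in stage $1$ with cutoff $\theta_i=-\infty$.
>
> **Index rule.** An arm in stage $j$ has index $-4j+\arctan w_i$, where $w_i$ is the MOSS($dm_j$) index of its stage-$j$ rewards. After a play, the arm moves to stage $j+1$ if it has $m_j$ such rewards or if $w_i<\theta_i$.
>
> **For** $j=1,2,\dots$
>
> 1. *Race.* Repeat until some arm has $m_j$ stage-$j$ rewards.
>    - Let $i$ be the arm that MOSS($dm_j$) would choose from the stage-$j$ rewards of all arms.
>    - If $i$ has left stage $j$, refresh: return it to stage $j$ with its old statistics and set $\theta_i=-\infty$. Call this a *reset*.
>    - Play one round.
> 2. Let $v$ be the MOSS index with which the last play of the race was made.
> 3. *Catch-up.* Repeat while some arm is in stage $j$.
>    - Let $i$ be the arm with the largest index. Suppose it has $s$ stage-$j$ rewards, with average $\hat\mu_{i,s}$.
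>    - If $v-\hat\mu_{i,s}>11c_j(s)$, refresh: set $\theta_i=(v+\hat\mu_{i,s})/2$ and move $i$ to stage $j+1$. Call this a *cut*.
>    - Otherwise, play one round.

Figure 2: The RARELY REFRESHED MOSS algorithm

Between resets and cuts, the index of each arm changes only with its own rewards, as the model requires. Appendix F proves the following guarantee.

**Theorem 7** (Regret of RARELY REFRESHED MOSS)**.** *The algorithm of Figure 2 satisfies $\sup_n\mathcal Q_n\le C_d$ and, for all $n\ge16$,*

$$\mathcal R_n\le C_d\,\sqrt n\,(\log\log n)^{1/6}.$$

The exponent comes from balancing two costs. Suppose that stages have length $\ell$ on the logarithmic scale and that the test has threshold $g\approx\log\log n$. The race costs about $\sqrt{n\ell}$. A catch-up near time $n$ costs about $\sqrt{ng}$, but the random offset places one there only with probability about $1/\ell$. The two costs agree when $\ell=g^{1/3}$.

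## 6 Conclusions

We have determined how often an index policy in the style of UCB(δ) must use global information to keep its worst-case expected regret small. For scheduled refreshes, our characterization is tight in the number of arms and in the schedule, for all regret bounds that satisfy the growth condition of Theorem 3. For data-dependent refreshes and fixed $d$, the expected number of refreshes needed falls from nearly logarithmic to bounded at regret $\sqrt n(\log\log n)^{1/6}$.

Theorems 6 and 7 do not match in their dependence on $d$. It also remains to find the analogous trade-off for linear bandits, where a single reward carries information about many actions.

## A Proof of Theorem 2

We use a standard change of measure.

**Lemma 8.** *Let $P$ and $P'$ be the laws of a policy on two instances that differ only in the mean of arm $a$, by $y$. Let $E$ be an event determined by the history at a bounded stopping time. If on $E$ arm $a$ has been played at most $m$ times by then, we have $P'(E)\ge e^{-my^2}P(E)^2$.*

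*Proof.* At the stopping time, let $N$ be the number of plays of $a$, and let $S$ be the sum of its rewards centered under $P'$. With the appropriate sign of $y$, the likelihood ratio $dP/dP'$ is $\Lambda=e^{yS-y^2N/2}$. On $E$ we have $\Lambda^2\le e^{my^2}e^{2yS-2y^2N}$, and the last factor has mean one under $P'$ by optional stopping. The Cauchy–Schwarz inequality gives $P(E)^2\le P'(E)e^{my^2}$. ∎

As a special case, the same inequality holds when $m$ independent standard Gaussian variables are all shifted by $y$.

*Proof of Theorem 2.* Suppose that (a) fails for every ordered pair of distinct arms in $A$ and every $k$.

**A common probability space.** Take three independent objects:

- the history at time $t$ on the instance $\mu^x$;
- independent standard Gaussian variables $\xi_{i,s}$, for all arms $i$ and all $s\ge1$;
- a uniformly random ordered pair $(a,b)$ of distinct arms in $A$.

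Let $\kappa_i(m,y)$ be the key of arm $i$ when its rewards after time $t$ are $\mu_i^x+y+\xi_{i,s}$.

Let $N_i$ and $S_i$ be the number of plays and the sum of the noise of arm $i$ in the history. Fix $(a,b)$ and an instance $\nu=\mu^x+z_ae_a+z_be_b$ with $z_a,z_b\in[0,D]$. We obtain the frozen policy on $\nu$ by using the rewards $\nu_i+\xi_{i,s}$ after time $t$ and reweighting the history by

$$\Lambda_\nu=\exp\sum_{i\in\{a,b\}}\big(z_iS_i-z_i^2N_i/2\big).$$

Since $\mathbf ES_i^2=\mathbf EN_i$ and $\sum_iN_i=t$, the variable $S_a^2+S_b^2+N_a+N_b$ has mean at most $4t/d'$. Let $\mathcal G$ be the event that it is at most $32t/d'=D^{-2}$. Then $\Pr(\mathcal G)\ge7/8$. On $\mathcal G$, for every such $\nu$,

$$\Lambda_\nu\ge e^{-\sqrt2-1/2}\ge1/8.\tag2$$

**A chain of keys.** Let $m_0=\lceil4n/d'\rceil$, so that $m_0\le2n$ and $m_0\le5n/d'$. Put $Z_0=\kappa_a(m_0,0)$. For $1\le k\le K$, put

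$$Z_k=\begin{cases}\kappa_b(n_k,y_k),&k\text{ odd},\\ \kappa_a(n_k,y_k),&k\text{ even}.\end{cases}$$

Let $\mathcal M$ be the event that at least $(d'-1)/2$ arms $i\in A\setminus\{b\}$ satisfy $\kappa_i(m_0,0)\ge Z_0$. Given everything except $a$, the number of such arms is uniform on $\{1,\dots,d'-1\}$. Hence $\Pr(\mathcal M)\ge1/2$.

Let $F_k=\mathcal M\cap\{Z_{k-1}>Z_k\}$. Consider the instance in which the arm of $Z_k$ is raised by $y_k$ and the other arm of the pair by $y_{k-1}$. The arm of $Z_k$ is best, by a margin of at least $\varepsilon_k$.

On $F_k$, Lemma 1 shows that this arm cannot receive its $n_k$-th play after time $t$ until the other arms have together received at least $n_k/2$ plays. For $k\ge2$, this holds because $n_{k-1}=n_k/2$. For $k=1$, it holds because $m_0(d'-1)/2\ge n$.

So at least $n_k/2$ of the $2n_k$ rounds after time $t$ go to other arms, and $R_{3n_k}\ge\varepsilon_kn_k/2$. By (2) and the failure of (a), $\Pr(F_k\cap\mathcal G)\le8p_k$. Consecutive keys in the chain belong to different arms and cannot be equal. Therefore

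$$\Pr\big(\mathcal G\cap\{Z_0<Z_1<\dots<Z_K\}\big)\ge\frac12-\frac18-8\sum_kp_k\ge\frac14 .$$

**Starving the best arm.** Since $K$ is odd, we can fix a pair $(a,b)$ with

$$\Pr\big(\mathcal G\cap\{\kappa_a(m_0,0)<\kappa_b(n_K,y_K)\}\big)\ge\frac14 .$$

Shift $\xi_{a,1},\dots,\xi_{a,m_0}$ by $D$. As $m_0D^2\le n/t$, Lemma 8 gives

$$\Pr\big(\mathcal G\cap\{\kappa_a(m_0,D)<\kappa_b(n_K,y_K)\}\big)\ge\frac{e^{-n/t}}{16}.$$

By (2), on the instance in (b) we have $\kappa_a(m_0)<\kappa_b(n_K)$ with probability at least $e^{-n/t}/128$. By Lemma 1, arm $a$ then receives at most $m_0\le2n$ of the $n_K$ plays after time $t$. Every other arm has gap at least $D/2$, and $2n\le n_K/2$. Hence $R_{t+n_K}\ge Dn_K/4$. ∎

## B Proof of Theorem 3

*Proof.* Let $\Gamma$ be the maximum in the statement. Put $\beta=1-\alpha$ and $\lambda=\log(n^+/n)$.

Every policy satisfies $\mathcal R_n\ge\sqrt{(d-1)n}/27$ for $n\ge d-1$ (Lattimore and Szepesvári, 2020, Theorem 15.2). This proves the claim when $\lambda\le3/\beta$.

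Now assume $\lambda>3/\beta$, so that $n^+>12n$. Put

$$t=\max\big\{n^-,\ d,\ \lceil n/(\beta\lambda)\rceil\big\}.$$

Then $n^-\le t\le n$, and the policy frozen at time $t$ agrees with the original policy through round $n^+$.

Apply Theorem 2 with $A=\{1,\dots,d\}$ and $x=0$. Let $K$ be the largest odd integer with $3n_K\le n^+$. Then $K\ge3$ and $n_K>n^+/12$. With $q=2^{-\beta/2}$, choose

$$\varepsilon_k=\frac D2(1-q)q^{k-1},\qquad p_k=\frac1{64}(1-q)q^{k-1}.$$

The definition of $\Gamma$ gives, for $k\le K$,

$$\mathcal R_{3n_k}\le3\Gamma\,\frac{n_k}n\,q^{2(k-1)}.\tag3$$

In case (a), for some $k$,

$$\mathcal R_{3n_k}\ge\frac{p_k\varepsilon_kn_k}2=\frac{(1-q)^2}{256}\,q^{2(k-1)}Dn_k .$$

In case (b), we use $e^{-n/t}\ge e^{-\beta\lambda}=(n/n^+)^\beta\ge q^{2(K-1)}/12$ to get

$$\mathcal R_{3n_K}\ge\frac1{6144}\,q^{2(K-1)}Dn_K .$$

In either case, comparison with (3) gives $\Gamma\ge c_\alpha n\sqrt{d/t}$. Since $t\le\max\{n^-,d,2n/(\beta\lambda)\}$ and $\lambda>3$, this is at least $c_\alpha B(n)$ after decreasing $c_\alpha$. ∎

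## C Proof of Theorem 4

We use Lemma 9.3 of Lattimore and Szepesvári (2020). If $\bar\xi_s$ is the average of the first $s$ terms of a sequence of independent standard Gaussian variables, then for $\delta\in(0,1)$ and $z>0$,

$$\Pr\left(\exists s\ge1:\ \bar\xi_s+2\sqrt{\frac1s\log_+\frac1{s\delta}}+z\le0\right)\le\frac{15\delta}{z^2}.\tag4$$

The next lemma adapts their analysis of MOSS to times before the horizon.

**Lemma 9.** *For $1\le m\le H$, MOSS($H$) satisfies $\mathbf ER_m\le C\sqrt{dm\log(eH/m)}$.*

*Proof.* If $m\le d$, use $R_m\le m$. Otherwise put $\lambda=\log(eH/m)$ and $u=\sqrt{d\lambda/m}$. Fix a best arm, and let $W\ge0$ be the supremum over sample sizes of the amount by which its index falls below $\mu_*$. Integrating (4) gives $\mathbf EW\le2\sqrt{15d/H}$. So the arms with $\Delta_i\le\max\{u,2W\}$ contribute at most $m(u+2\mathbf EW)\le C\sqrt{dm\lambda}$ in expectation.

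Consider an arm with $\Delta_i>u$, and put $s_i=64\Delta_i^{-2}\log(eH\Delta_i^2/d)$. Here $H\Delta_i^2/d\ge1$, so $s_i\ge\Delta_i^{-2}$. For $s\ge s_i$, the exploration bonus is therefore at most $\Delta_i/4$.

If $\Delta_i>2W$, a play at such a sample size requires $\hat\mu_{i,s}\ge\mu_i+\Delta_i/4$. This has probability at most $e^{-s\Delta_i^2/32}$. The expected regret of the arm on the event $\{\Delta_i>2W\}$ is thus at most

$$\Delta_i\Big(1+s_i+\frac{32}{\Delta_i^2}\Big)\le1+\frac{96}{\Delta_i}\log\frac{eH\Delta_i^2}d\le1+\frac{192\lambda}u .$$

The last step uses $\log(eH\Delta_i^2/d)=\lambda+\log\lambda+2\log(\Delta_i/u)\le2\lambda\Delta_i/u$. Summing over the arms gives $d+192\sqrt{dm\lambda}$, and $d\le\sqrt{dm}$. ∎

*Proof of Theorem 4.* Since $R_n\le n$, we need only consider the last two terms in (1). For $n\le T_1$, Lemma 9 gives the claim.

For $k\ge1$ we have $T_k\le T_{k+1}/4$ and $M_k\le T_{k+1}/e$, so $H_k\ge T_{k+1}/3$. The expected gap of $J_k$ is the expected regret per round of the preceding MOSS run. That run has length at least $T_k/3$, so Lemma 9 gives

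$$\mathbf E\Delta_{J_k}\le C\sqrt{d/T_k}.$$

The expected regret between $T_k$ and $T_{k+1}$ is therefore at most

$$C\sqrt{dT_k}\,\log(T_{k+1}/T_k)+C\sqrt{dT_{k+1}}\le C\sqrt{dT_{k+1}}.$$

Summing a geometric series gives $\mathbf ER_{T_k}\le C\sqrt{dT_k}$.

Now let $T_k<n\le T_{k+1}$ with $k\ge1$. Write

$$L=\log(T_{k+1}/T_k)>1,\qquad z=n/T_k,\qquad\lambda=\log(eT_{k+1}/n)=1+L-\log z .$$

If $z\le L$, step 3 has not begun, so $\mathbf ER_n\le C\sqrt{dnz}$. In this case $\lambda\ge L/2\ge z/2$.

If $z>L$, then $\lambda\le2z$. The function $m\mapsto m\log(eT_{k+1}/m)$ is increasing on $(0,T_{k+1}]$. So step 3 costs at most $C\sqrt{dn\lambda}$, by Lemma 9. Comparing $m=n$ with $m=T_kL$ also gives $n\lambda\ge T_kL^2/2$. Hence step 2 costs at most $CL\sqrt{dT_k}\le C\sqrt{dn\lambda}$.

In both cases,

$$\mathbf ER_n\le C\sqrt{dn\min\{z,\lambda\}}.$$

If $n\le4T_k$, this is at most $C\sqrt{dn}$, and each of the last two terms in (1) is at least $\sqrt{dn}$. If $n>4T_k$, then $n^+=T_{k+1}$ and $n^-<4T_k$. So $\lambda=\log(en^+/n)$ and $z\le4n/n^-$, which gives the claim. ∎

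## D Proof of Corollary 5

*Proof.* For $d\le t_k<n\le t_{k+1}$,

$$\frac{B(n)^2}{dn}=\min\Big\{\frac n{t_k},\ \log\frac{e\,t_{k+1}}n\Big\}.\tag5$$

By Theorem 4, and Theorem 3 with $\alpha=(1+\beta)/2$, the rate is achievable if and only if (5) is $O(h(n))$.

For necessity, take $n=\lceil t_kL_k\rceil$, which lies in $(t_k,t_{k+1}]$. Then (5) is at least $L_k-\log(2L_k)\ge L_k/4$, while $h(n)\le2h(t_kL_k)$ for large $k$.

For sufficiency, suppose $L_k=O(h(t_kL_k))$. If $n\ge t_kL_k$, then (5) is at most $L_k=O(h(n))$. If $n<t_kL_k$, then (5) is at most

$$\frac n{t_k}=O\Big(n\,\frac{h(t_kL_k)}{t_kL_k}\Big)=O(h(n)),$$

because $h(x)/x$ is eventually nonincreasing.

Substituting each $h$ gives the middle column of the table. The first three conditions force $\log t_k$, $\log\log t_k$ and $\log\log\log t_k$, respectively, to be $O(k)$. In each case linear growth is permitted.

For the last row, let $\gamma=(2\alpha-1)/(2-2\alpha)$. Under the stated condition, $w_k=t_k^{\gamma+1}$ eventually satisfies $w_{k+1}\le e^{w_k}$. So there are at least $\log^*n-O(1)$ scheduled times up to $n$. Conversely, take $t_1$ large and $t_{k+1}=\lceil\exp(t_k^\gamma)\rceil$. Then $w_k=t_k^{\gamma/2}$ satisfies $w_{k+1}\ge e^{w_k}$, so there are at most $\log^*n+O(1)$. ∎

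## E Proof of Theorem 6

*Proof.* We show that every sufficiently long window of time contains a refresh with some probability, on instances whose two best arms are equal.

**Parameters.** Put $r=\lceil2^{36}h\rceil$, $K=4r+1$ and $\rho=3r2^{K-1}$. Then $K\le Ch$ and $\log\rho\le Ch$. Fix an integer $t\ge1$ with $\rho t\le N$.

We apply Theorem 2 with $A=\{1,2\}$ and $n=rt$. Thus $D=1/(4\sqrt t)$ and $3n_K=\rho t$. Choose

$$p_k=2^{-9}\Big(2^{-k/4}+\frac1K\Big),\qquad\varepsilon_k=\frac8{p_k}\sqrt{\frac h{n_k}}\,.$$

Since $\sum_{k\ge1}2^{-k/4}<5.3$, we have $\sum_kp_k\le1/64$ and $\sum_k\varepsilon_k\le2^{15}\sqrt{h/n}\le D/2$.

By Markov's inequality, on every instance the original policy satisfies

$$\Pr\big(R_{3n_k}\ge\varepsilon_kn_k/2\big)\le\frac{2\sqrt{3hn_k}}{\varepsilon_kn_k}\le\frac{p_k}2,\tag6$$

$$\Pr\big(R_{3n_K}\ge Dn_K/4\big)\le16\sqrt{\frac{3h}{r2^{K-1}}}\le\frac{e^{-r}}{256}.\tag7$$

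**One window.** Let $\tau$ be the time of the first refresh after time $t$. Let $\phi_t(x)$ be the probability that $\tau<\rho t$ on the instance $\mu^x$. When run with the same seed and rewards, the original and frozen policies agree through round $\tau$. Fix $x\in[0,1/2]$ and consider the two cases of Theorem 2.

In case (a), inequality (6) shows that $\tau<3n_k$ with probability at least $p_k/2$ on the stated instance. That instance differs from $\mu^{x+y_{k-1}}$ only in arm $a$, by $\varepsilon_k$. Lemma 8 and the bound $p_k\ge2^{-9}/K$ give

$$\phi_t(x+y_{k-1})\ge\frac{p_k^2}4\,e^{-3n_k\varepsilon_k^2}=\frac{p_k^2}4\,e^{-192h/p_k^2}\ge e^{-Ch^3}.$$

In case (b), consider the event that $\tau<t+n_K$ and that arm $a$ has at most $t+2n\le3n$ plays by time $\tau$. By (7), this event has probability at least $e^{-r}/256$ on the stated instance. That instance differs from $\mu^{x+y_K}$ only in arm $a$, by at most $D$. Also $3nD^2\le r$. Lemma 8 at the stopping time $\min\{\tau,\rho t\}$ gives

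$$\phi_t(x+y_K)\ge2^{-16}e^{-3r}\ge e^{-Ch^3}.$$

Hence $\sum_{k=0}^K\phi_t(x+y_k)\ge e^{-Ch^3}$ for every $x\in[0,1/2]$. The numbers $y_k\in[0,1/8]$ do not depend on $x$. Integrating over $x$ and absorbing a factor $2(K+1)$ into the exponent, we get

$$\int_0^1\phi_t(x)\,dx\ge e^{-Ch^3}.$$

**Summing over windows.** Take $t=\rho^j$ for $0\le j<\lfloor\log N/\log\rho\rfloor$. The windows $(t,\rho t)$ are disjoint, so

$$\mathcal Q_N\ge\int_0^1\mathbf E_{\mu^x}Q_N\,dx\ge e^{-Ch^3}\Big\lfloor\frac{\log N}{\log\rho}\Big\rfloor .$$

Since $\log\rho\le Ch$, the theorem follows after increasing $C$. ∎

## F Proof of Theorem 7

*Proof.* Give each stage its own independent table of rewards. We condition on $U$ until the last step. The definitions imply

$$3\le m_1\le9,\qquad m_j\ge e^j,\qquad3\le m_{j+1}/m_j\le2e^{2\ell_{j+1}}.\tag8$$

Let $b_j(s)=2\sqrt{\log(m_j/s)/s}$ be the MOSS bonus in stage $j$. We have $b_j\le c_j$, and $c_j$ is decreasing. Using the table of stage $j$, put

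$$W_j=\max_i\max_{1\le s\le m_j}\big(|\hat\mu_{i,s}-\mu_i|-b_j(s)\big)_+ .$$

By (4),

$$\Pr(W_j>z)\le\frac{30d}{m_jz^2},\qquad\mathbf EW_j\le2\sqrt{30d/m_j}.\tag9$$

The resets ensure that the race is exactly an initial segment of a run of MOSS($dm_j$), whatever the cutoffs are. It lasts between $m_j$ and $dm_j$ rounds. Every play in the race has MOSS index at least $\mu_*-W_j$, so $v\ge\mu_*-W_j$. Since $v$ is finite, every arm has at least one stage-$j$ reward when the race ends.

**The number of refreshes.** Call stage $j$ *good* if both of the following hold, and *bad* otherwise:

1. $|\hat\mu_{i,s}-\mu_i|\le c_j(s)$ for all $i$ and all $s\le m_j$;
2. $W_j\le\Delta_i/8$ for every $i$ with $\Delta_i\ge m_j^{-1/2}$.

By (4) with $\delta=e^{-g_j}/m_j$ and $z=m_j^{-1/2}$, the first condition fails with probability at most $30d/(j+1)^2$. By (9), the second fails for a given arm with probability at most $1920d/(m_j\Delta_i^2)$, and only if $m_j\Delta_i^2\ge1$. The quotas grow geometrically, so the expected number of bad stages is at most $C_d$ on every instance.

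Call the cutoff of arm $i$ *sound* in stage $j$ if $\Delta_i\ge m_j^{-1/2}$ and

$$\mu_i+\Delta_i/4\le\theta_i\le\mu_*-\Delta_i/4 .$$

An unchanged sound cutoff remains sound in later stages.

*A cut in a good stage produces a sound cutoff.* Suppose arm $i$ is cut at sample size $s\le m_j-1$, and write $c=c_j(s)$. The index $v$ was computed from $m_j-1$ rewards, so $v\le\mu_*+2c$. Thus $11c<v-\hat\mu_{i,s}\le\Delta_i+3c$, that is,

$$c<\Delta_i/8.\tag{10}$$

In particular $\Delta_i\ge m_j^{-1/2}$, so $W_j\le\Delta_i/8$. The new cutoff minus $(\mu_*+\mu_i)/2$ lies in $[-(W_j+c)/2,\ 3c/2]$. This interval is contained in $[-\Delta_i/4,\Delta_i/4]$, so the cutoff is sound.

*An arm with a sound cutoff is neither reset nor cut in a good stage.* If MOSS chooses the arm during the race, its index is at least $\mu_*-W_j>\theta_i$. So the arm has not left the stage, and there is no reset. A cut would imply (10). The arm's MOSS index would then be at most $\mu_i+2c<\theta_i$, so it would already have left the stage.

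Consequently, any two cuts of the same arm in good stages are separated by a bad stage. An arm is cut at most once per stage. So its number of cuts is at most one plus twice the number of bad stages. Each reset removes a finite cutoff, so there are no more resets than cuts. This proves $\sup_n\mathcal Q_n\le C_d$.

**The regret of a stage.** By Lemma 9, the race costs at most $C_d\sqrt{m_j}$ in expectation. A catch-up play of arm $i$ at sample size $s$ requires

$$\mu_*-W_j\le v\le\hat\mu_{i,s}+11c_j(s)\le\mu_i+W_j+12c_j(s).$$

The catch-up therefore costs at most $d\sum_{s\le m_j}(2W_j+12c_j(s))$. Comparison with an integral gives $\sum_{s\le m_j}c_j(s)\le C\sqrt{g_jm_j}$. By (9), the whole stage costs at most $C_d\sqrt{g_jm_j}$ in expectation.

**The regret at time $n$.** Let $n\ge16$, and let $J$ be the number of stages with $m_j\le n$. By (8), $1\le J\le\log n$. Put $\bar g=2\log(2+\log n)$, so that $g_j\le\bar g$ for all $j\le1+\log n$.

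The race of stage $J+1$ lasts more than $n$ rounds. So the first $n$ rounds involve only stages $1,\dots,J$ and at most $n$ rounds of that race. By Lemma 9 and (8), the latter cost at most

$$C\sqrt{dn\log(e\,d\,m_{J+1}/n)}\le C_d\sqrt{n\,\ell_{J+1}}\le C_d\sqrt n\,\bar g^{1/6}.$$

It remains to average the cost of stages $1,\dots,J$ over $U$. The variable $a_j+U\ell_j$ is uniform on $[a_j,a_j+\ell_j]$. These intervals are disjoint, and $a_j\ge j$. Hence

$$\mathbf E\sum_{j:\,m_j\le n}\sqrt{g_jm_j}\ \le\ \sum_{j\le\log n}\frac{\sqrt{2g_j}}{\ell_j}\int_{a_j}^{a_j+\ell_j}e^{u/2}\,\mathbf 1\{u\le\log n\}\,du\ \le\ 2\sqrt2\,\bar g^{1/6}\sqrt n .$$

Since $\bar g\le C\log\log n$, the regret bound follows. ∎
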